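# Exact Local Maxima of Soft Modularity in Polynomial Time: a Sharp Threshold at 1 + √2

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft modularity extends modularity to clusterings in which a node may be shared between clusters. Hollocou, Bonald and Lelarge optimize it with the MODSOFT algorithm and state that it converges to a local maximum. We show that MODSOFT can stop at a saddle point of almost zero modularity, and we extend it into an algorithm that stops at an exact, provably sparse local maximum. Suppose that every edge weight is at least $\theta_0$ times its null-model value, for a constant $\theta_0>1+\sqrt2$. On unweighted graphs, a local maximum that retains a fraction $1-\epsilon$ of the modularity of any given clustering is then found in polynomial time, for every fixed $\epsilon>0$. Nothing is lost if the degrees are logarithmic or take boundedly many values. For the lossless problem with integer weights, the constant $1+\sqrt2$ is optimal unless P = NP. With a fixed number $K\ge3$ of clusters, the optimal constant is $1$.

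## 1 Introduction

Graph clustering groups the nodes of a network into densely connected sets, and modularity [16] is a standard measure of its success. Since a node may have ties to several groups, Hollocou, Bonald and Lelarge [8] replace partitions by membership probabilities. They maximize the resulting *soft modularity* by alternating projected gradient steps. Their main result (Theorems 5.3 and 5.4 of [8]) states that this algorithm, MODSOFT, never decreases the objective and converges to a local maximum.

That result bounds neither the running time nor the size of the output. Moreover, its proof only checks first-order conditions, and we show that the limit can be a saddle point. The gap cannot be closed by a general argument, because finding a local optimum of a quadratic program is NP-hard [1].

Our main contribution is an extension of MODSOFT with four properties:

1. it stops after finitely many steps at an exact local maximum;
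2. its output has $O(n)$ non-zero coefficients;
3. it runs in polynomial time;
4. the condition on the graph behind property 3 is sharp.

The condition is that each edge weighs more than $1+\sqrt2$ times its null-model value, with a constant margin. It holds in every unweighted graph with $m$ edges and degrees at most $0.9\sqrt m$. Property 1 needs no randomization or non-degeneracy assumption. Property 3 refers to the total weight of the graph. It holds with no loss of modularity when the degrees have a small common multiple or the initial clustering has boundedly many clusters, and with a loss factor $1-\epsilon$ otherwise. The precise statements are Theorem 6.2, Corollary 6.3 and Theorem 7.1.

Section 2 fixes notations and Section 3 reviews earlier work. Section 4 describes local maxima and gives the counterexample. Section 5 contains the structural results, Section 6 the algorithm, and Section 7 the matching hardness results. Section 8 concludes. Full proofs are in the appendices.

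## 2 Notations

Let $G=(V,E,W)$ be an undirected weighted graph with $n$ nodes, $m$ edges, no self-loop and no isolated node. Write $w_i=\sum_jW_{ij}$ and $w=\sum_iw_i$. For integer weights, $L$ is the least common multiple of the degrees $w_i$. The *contrast* of a pair of nodes, and that of the graph, are
$$\theta_{ij}=\frac{wW_{ij}}{w_iw_j},\qquad \theta(G)=\min_{(i,j)\in E}\theta_{ij}.$$

For $2\le K\le n$, let $\mathcal X_K$ be the set of $n\times K$ matrices $p$ whose rows $p_i$ are probability vectors. The setting of [8] is $K=n$. The soft modularity is
$$Q(p)=\frac1w\sum_{i,j}\Big(W_{ij}-\frac{w_iw_j}{w}\Big)p_i^Tp_j\in[-1,1].$$
A *local maximum* is a point that maximizes $Q$ over some neighborhood in $\mathcal X_K$. We write $\|p\|_0$ for the number of non-zero coefficients of $p$, and $\kappa(p)$ for its number of non-empty clusters (non-zero columns).

A symmetric matrix $A$ is *copositive* if $x^TAx\ge0$ for all $x\ge0$, and *strictly copositive* if equality forces $x=0$. Its principal submatrix on an index set $S$ is $A_S$.

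## 3 Related work

### 3.1 Modularity relaxation

General results on block gradient methods give convergence to a stationary point, and linear rates under an error bound [18, 21]. For a related low-cardinality relaxation of modularity, Wang and Kolter [20] prove that the projected gradient vanishes at rate $O(1/T)$. These guarantees do not exclude saddle points.

For continuous formulations of graph partitioning, Hager and Krylyuk [6] characterize local optima. Hager and Hungerford [5] express optimality through the edge directions of the feasible polyhedron, a viewpoint that we borrow. Their polynomial test requires an objective that is convex along these directions, whereas $Q$ is strictly concave along each of them.

### 3.2 Local optima of quadratic programs

Testing local optimality in a quadratic program is coNP-hard [15]. Ahmadi and Zhang [1] prove that finding a local optimum is NP-hard, and ask for tractable classes. Known classes include concave knapsack problems [13] and, by recent work of Kontogiannis, Pagourtzis and Panageas [10], minimization problems with at most one negative eigenvalue on the feasible affine hull. For $-Q$, the number of such eigenvalues is $K-1$ times the number of positive eigenvalues of the modularity matrix. Our results place no bound on it.

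We reuse several classical ideas. Proposition 4.2 is the usual second-order criterion [2], and Lemma D.1 collects known facts on almost copositive matrices [19]. Alternating gradient projection with optimization on a face is standard [12]. Appendix C adapts the test vectors used to classify Coxeter diagrams [9]. Our reductions use the unique-minimizer argument of [1], the Motzkin–Straus theorem [14], and the idea of forbidden transitions [17].

## 4 Local maxima of soft modularity

The *score* of cluster $k$ for node $i$ is
$$g_{ik}=\frac1{w_i}\sum_jW_{ij}p_{jk}-\frac1w\sum_jw_jp_{jk}.$$
The scores of a node sum to zero, and an empty cluster has score zero.

**Definition 4.1.** A *move* is a triple $a=(i,k,l)$ made of a node $i$, an origin cluster $k$ and a destination cluster $l\ne k$. Let $r_a=e_l-e_k$. Let $D_a$ be the matrix whose row $i$ is $(w/w_i)r_a$ and whose other rows are zero. The *slope* of $a$ at $p$ is $\gamma_a=g_{il}-g_{ik}$. The move is *available* if $p_{ik}>0$, and *critical* if it is available and has slope zero. The point $p$ is *stationary* if no available move has positive slope.

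For moves $a,b$ of nodes $i,j$, put $\theta_{ab}=\theta_{ij}$ and
$$A_{ab}=(1-\theta_{ab})\,r_a^Tr_b .$$
In particular $A_{aa}=2$. Expanding $Q$ gives
$$Q\Big(p+\sum_ax_aD_a\Big)=Q(p)+2\gamma^Tx-x^TAx, \tag{1}$$
$$x^TAx=\Big\|\sum_ax_ar_a\Big\|^2-\sum_{a\ne b}\theta_{ab}\,r_a^Tr_b\,x_ax_b . \tag{2}$$
The slopes at the new point are $\gamma-Ax$.

**Proposition 4.2.** *A point is a local maximum if and only if it is stationary and $A$ is copositive on its critical moves.*

*Proof.* See Appendix A. □

An *epoch* of MODSOFT applies a projected gradient update to each row in turn. The step sizes allowed in [8] are $t<(w/w_i)^2$, and we take $t=\frac12(w/w_i)^2$. With $\pi$ the Euclidean projection onto the simplex, the update is
$$p_i\leftarrow\pi\big(p_i+(w/w_i)\,g_i\big). \tag{3}$$
Adding $d$ to row $i$ changes $Q$ by $2(w_i/w)g_i^Td-(w_i/w)^2\|d\|^2$, so (3) returns the unique best row. It never fills an empty cluster. Indeed, the vector being projected sums to one, so $\pi$ subtracts a non-negative constant and takes positive parts.

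**Proposition 4.3.** *Let $G$ consist of $c\ge2$ disjoint copies of $K_{d,d}$, with $d\ge2$. Start MODSOFT from $p=I$, as in [8], and update the left nodes first. After one epoch it is at a fixed point that is not a local maximum. This point has modularity $1/d-2/n$, while the maximum is at least $1-1/c$.*

*Proof.* The trajectory is computed in Appendix B. □

## 5 Structure above the threshold

We work under one of two hypotheses, in which $\theta_0$ is a constant.

**(H1)** $\theta(G)\ge\theta_0>1+\sqrt2$, and $K$ is arbitrary. We set
$$C=2+\Big\lceil\frac{2}{(\theta_0-1)^2-2}\Big\rceil,\qquad R=\binom C2 .$$

**(H2)** $\theta(G)\ge\theta_0>1$, and $K$ is a constant. We set
$$R=2+\Big\lceil\binom K2\frac{\theta_0}{\theta_0-1}\Big\rceil .$$

The exponents of our polynomial bounds depend on $R$.

**Definition 5.1.** For a set $S$ of moves, $H(S)$ is the multigraph with one edge $\{k,l\}$ for each $(i,k,l)\in S$, and no isolated vertex. Two moves are *coupled* if they share a cluster and their nodes are adjacent in $G$. A non-empty set $S$ of critical moves is an *escape set* if $A_S$ is invertible and $-A_S^{-1}\mathbf 1>0$.

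The matrix $A_S$ is block diagonal over the components of $H(S)$. If $S$ has no coupled pair, $A_S$ is the Gram matrix of the vectors $r_a$.

**Theorem 5.2.** *Suppose that $A_S$ is positive definite. Under (H1), $H(S)$ has no parallel edges, and each of its components is a tree without coupled pairs or has fewer than $C$ vertices. Under (H2), $|S|\le R-2$.*

*Proof.* Appendix C shows that a coupled pair produces a non-positive direction once the displaced volume can spread over enough clusters. □

Local optimality can therefore be tested on a bounded number of moves at a time.

**Theorem 5.3.** *Under (H1) or (H2), a stationary point is a local maximum if and only if it has no escape set of size at most $R$. If $\theta(G)>3$, it is a local maximum if and only if no two adjacent nodes have critical moves with the same origin or the same destination.*

*Proof.* See Appendix D. □

## 6 Exact soft clustering algorithm

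### 6.1 Optimization on a face

Let $k_i$ be the first index with $p_{ik_i}>0$, and let
$$S(p)=\{(i,k_i,l): l\ne k_i,\ p_{il}>0\}.$$
Then $|S(p)|=\|p\|_0-n$. The matrices $D_a$, $a\in S(p)$, form a basis of the directions of the smallest face containing $p$.

**Definition 6.1.** The point $p$ is *settled* if $A_{S(p)}$ is positive definite and all moves of $S(p)$ have slope zero. This includes the case $S(p)=\emptyset$.

The routine SETTLE repeats the following step, with $S=S(p)$.

- If $A_S$ is not positive definite, use symmetric Gaussian elimination to find $x\ne0$ with $x^TA_Sx\le0$. Choose its sign so that $\gamma_S^Tx\ge0$. Follow $\sum x_aD_a$ until a coefficient vanishes.
- Otherwise, let $p^*=p+\sum_a(A_S^{-1}\gamma_S)_aD_a$, the maximizer of $Q$ on the affine hull of the face. If $p^*$ is positive on the support of $p$, return $p^*$. If not, move towards $p^*$ until a coefficient vanishes.

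By (1), $Q$ does not decrease. Every step but the last shrinks the support, so SETTLE returns a settled point within $nK$ steps.

### 6.2 Escape step

Let $S$ be an escape set at a stationary point $p$. Suppose that some destination $l$ of $S$ is empty, while some non-empty cluster $l'$ is not a vertex of $H(S)$. We then replace $l$ by $l'$ throughout $S$.

The result is still an escape set. A node with a critical move to an empty cluster has maximal score zero, so all its scores are zero and the new moves are critical. The matrix $A_S$ is unchanged.

We repeat this replacement as long as possible, and then set
$$x=-A_S^{-1}\mathbf 1,\qquad \tau=\min_{p_{ik}>0}\frac{w_ip_{ik}}w,\qquad p\leftarrow p+\frac{\tau}{\mathbf 1^Tx}\sum_{a\in S}x_aD_a. \tag{4}$$
The choice of $\tau$ keeps $p$ feasible. By (1), $Q$ increases by $\tau^2/\mathbf 1^Tx$.

### 6.3 MODSOFT+

- **Initialization:** $p\leftarrow\mathrm{SETTLE}(p^0)$.
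- **One round:**
  - If $p$ is not stationary, run one epoch of (3).
  - Otherwise, if $p$ has an escape set of size at most $R$, take the escape step.
  - Otherwise, stop and return $p$.
  - End the round with $p\leftarrow\mathrm{SETTLE}(p)$.

**Theorem 6.2 (main theorem).** *Assume (H1) or (H2), and let $p^0\in\mathcal X_K$.*

1. *MODSOFT+ never decreases $Q$, and stops after finitely many rounds at a local maximum of $Q$ on $\mathcal X_K$.*
2. *The output, and the iterate at the end of each round, satisfy*
$$\|p\|_0\le n+\tfrac{C-1}2\big(\kappa(p)-1\big)\ \text{ under (H1)},\qquad \|p\|_0\le n+R\ \text{ under (H2)}.$$
*In particular, $\|p\|_0\le n+\kappa(p)-1$ when $\theta(G)\ge3$. Moreover $\kappa(p)\le\max(\kappa(p^0),2R)$.*
3. *For integer weights and rational $p^0$, the number of bit operations is polynomial in $w$, in the encoding length of $p^0$, and in $\Lambda$. Here $\Lambda=\min(L,w^{\kappa(p^0)})$ under (H1), and $\Lambda=1$ under (H2).*

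*Statement 1 holds for every graph if escape sets of all sizes are allowed.*

*Proof.* In Appendix E, we deduce from Theorem 5.2 that each column of a settled point has a polynomially bounded denominator. Every round then gains an inverse polynomial amount of modularity. □

**Corollary 6.3.** *Let $K=n$, and let $G$ be unweighted with $w_iw_j\le0.82\,m$ on every edge. Let $p^0$ be rational.*

1. *If the degrees are $O(\log n)$ or take $O(1)$ distinct values, a local maximum with $Q(p)\ge Q(p^0)$ can be computed in polynomial time.*
2. *For arbitrary degrees, fixed $\epsilon>0$ and $Q(p^0)\ge0$, a local maximum with $Q(p)\ge(1-\epsilon)Q(p^0)$ can be computed in polynomial time.*

*Proof.* We have $w=2m$ and $\theta(G)\ge2/0.82>1+\sqrt2$. In the first case $L$ is polynomial, since $\operatorname{lcm}(1,\dots,d)\le3^d$ [7], and $L\le n^{h}$ when there are $h$ distinct degrees.

For the second case we merge clusters, an idea from [3, 4]. Let $h=\lceil1/\epsilon\rceil$. If $\kappa(p^0)>h$, send each cluster of $p^0$ to one of $h$ groups, independently and uniformly. In expectation, each product $p_i^Tp_j$ becomes $(1-1/h)p_i^Tp_j+1/h$. The coefficients of $Q$ sum to zero, so the expected modularity is $(1-1/h)Q(p^0)$. The method of conditional expectations finds a merging at least this good. Starting from it, $\Lambda\le w^h$. □

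Thus any approximation guarantee for modularity, such as that of [11], is attained up to $\epsilon$ by a computable exact local maximum on these graphs.

## 7 Sharpness of the thresholds

**Theorem 7.1.** *Consider graphs with integer weights written in unary and at most two distinct degrees, so that $L\le w^2$. Given such a graph and a partition $p^0$, it is NP-hard to find a local maximum $p$ on $\mathcal X_K$ with $Q(p)\ge Q(p^0)$, and coNP-hard to decide whether $p^0$ is a local maximum. This holds in each of the following cases:*

1. *$K=n$ and $\theta(G)>1+\sqrt2$, even if all edges but one have contrast at least $4$;*
2. *$K\ge3$ is fixed or $K=n$, and $\theta(G)>1$.*

*In case 2, it remains NP-hard to find a local maximum with $Q(p)\ge(1-\epsilon_0)Q(p^0)$, for an absolute constant $\epsilon_0>0$.*

*Proof.* Appendix F realizes a prescribed matrix $A$ on the critical moves of a partition, and then encodes satisfiability and clique. □

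Unless P = NP, no algorithm therefore meets the guarantees of Theorem 6.2 with $\theta_0=1+\sqrt2$ in (H1), or with $\theta_0=1$ and $K\ge3$ in (H2).

## 8 Conclusion

We replaced the asymptotic convergence statement of [8] by finite termination at a sparse, exact local maximum. The running time is polynomial up to sharp thresholds on the contrast. Our bounds are theoretical: their exponents grow near the thresholds, and we report no experiments.

Two questions remain open. The first is whether the factor $\Lambda$ can be removed under (H1), which would allow $\epsilon=0$ for arbitrary degrees. The second is the exact threshold when a loss factor $1-\epsilon$ is allowed and $K=n$. Our results place it between $1$ and $1+\sqrt2$.

## A Proof of Proposition 4.2

Small non-negative combinations of available moves are feasible, so necessity follows from (1).

Conversely, let $q\in\mathcal X_K$. In each row, transport mass from the coefficients that decrease to those that increase. This gives $q=p+\sum x_aD_a$, with $x\ge0$ supported on available moves and $\|x\|_1=\frac12\sum_i(w_i/w)\|q_i-p_i\|_1$.

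Write $x=y+z$, with $y$ supported on the critical moves and $z$ on the others. The latter have slopes at most $-\delta$, for some $\delta>0$. By (1),
$$Q(q)-Q(p)\le-2\delta\|z\|_1-y^TAy+2\max_{a,b}|A_{ab}|\,\|x\|_1\|z\|_1 .$$
This is non-positive when $q$ is close to $p$. □

## B Proof of Proposition 4.3

Here $n=2cd$ and every edge has contrast $2c$. The update (3) projects the vector
$$z=2c\sum_{j\sim i}p_j-\sum_{j\ne i}p_j .$$
Fix a copy and let $U$ be its set of right nodes, which also serve as cluster labels.

Let $i$ be a left node. Suppose that $p_j=e_j$ for $j\in U$, and that $u\le d-1$ other left nodes are uniform on $U$ while the rest are still singletons. Then $z_k=2c-1-u/d$ on $U$, and $z_k\le0$ elsewhere. The projection subtracts $2c-1-(u+1)/d>0$, so $p_i$ becomes uniform on $U$.

Now let $j\in U$, with all left nodes of the copy uniform on $U$. Then $z_j=2c-1$, $z_k=2c-2$ on $U\setminus\{j\}$, and $z_k\le0$ elsewhere. So $p_j$ remains $e_j$.

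The first epoch thus ends at a fixed point. Each edge has $p_i^Tp_j=1/d$, and there are $n/2$ clusters of equal volume. Hence $Q=1/d-2/n$, whereas the partition into copies has $Q=1-1/c$.

Every node of the copy has score $1/d-2/n$ on every cluster of $U$. For a left node $i$ and distinct $j,l\in U$, the moves $(i,j,l)$ and $(j,j,l)$ are therefore critical. On these two moves, $\mathbf 1^TA\mathbf 1=8-8c<0$. By Proposition 4.2, the point is not a local maximum. □

## C Proof of Theorem 5.2

Reversing a move changes the sign of one row and column of $A_S$, which preserves positive definiteness. We may thus orient the edges of $H(S)$ freely.

**Lemma C.1.** *Assume (H1). If $H(T)$ is a tree with $N$ vertices, $T$ contains a coupled pair, and $A_T$ is positive definite, then $N<C$.*

*Proof.* Call a vertex *special* if a coupled pair meets there.

*Step 1: at a special vertex, the coupling relation is a complete bipartite graph on all incident edges.* Orient these edges away from the vertex. Let $a,b$ be coupled and let $c$ be a third edge.

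- If $c$ is coupled to neither, the vector $(1,1,-1)$ on $(a,b,c)$ has value $4-2\theta_{ab}<0$.
- If $c$ is coupled to both, the vector $(1,1,1)$ has value at most $12-6\theta_0<0$.

So a third edge is coupled to exactly one member of each coupled pair. Let $X$ be the set of edges coupled to $b$, and $Y$ the set coupled to $a$. These sets partition the incident edges, and neither contains a coupled pair. For $c\in X$ and $e\in Y\setminus\{b\}$, applying the rule to the pair $\{b,c\}$ shows that $e$ is coupled to $c$.

*Step 2: there is only one special vertex.* Otherwise, choose two at minimal distance, joined by a path $c_1,\dots,c_h$. By Step 1, it extends to a path $a,c_1,\dots,c_h,b$ whose only coupled pairs are $\{a,c_1\}$ and $\{c_h,b\}$.

The matrix of this path is tridiagonal. For suitable orientations, its off-diagonal entries are $-\rho,-1,\dots,-1,-\rho'$, with $\rho,\rho'\ge\theta_0-1>\sqrt2$. The vector $(1/\sqrt2,1,\dots,1,1/\sqrt2)$ has value $4-\sqrt2(\rho+\rho')<0$, a contradiction.

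*Step 3: counting.* Orient the tree away from its special vertex. Let $s$ and $t$ be the numbers of vertices in the branches that begin with an edge of $X$ and of $Y$, respectively. Then $s+t=N-1$.

Let $x\ge0$ be the flow from the root that delivers $\alpha/s$ to each vertex of the first group and $\beta/t$ to each vertex of the second. The coupled pairs are exactly those of $X\times Y$, so (2) gives
$$0<x^TA_Tx\le(\alpha+\beta)^2+\frac{\alpha^2}s+\frac{\beta^2}t-2\theta_0\alpha\beta .$$
Taking $\alpha=(1+1/s)^{-1/2}$ and $\beta=(1+1/t)^{-1/2}$ yields
$$(\theta_0-1)^2<\Big(1+\frac1s\Big)\Big(1+\frac1t\Big)=1+\frac N{st}\le2+\frac2{N-2},$$
because $st\ge N-2$. Hence $N<C$. □

Assume (H1). Parallel edges $a,b$ have $|A_{ab}|=2|1-\theta_{ab}|\ge2$, which contradicts positive definiteness. In a component without coupled pairs, the vectors $r_a$ are linearly independent, so the component is a tree. In any other component, extend a coupled pair to a spanning tree and apply Lemma C.1.

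Assume (H2). Consider $h\ge1$ moves between the same two clusters, oriented alike. Any two are coupled, since otherwise their $2\times2$ submatrix is singular. Testing the vector $\mathbf 1$ gives $0<2h-2h(h-1)(\theta_0-1)$, so $h<\theta_0/(\theta_0-1)$. Summing over pairs of clusters gives $|S|\le R-2$. □

## D Proof of Theorem 5.3

**Lemma D.1** (see [19]). *Let $B$ be a symmetric matrix of order $s$ that is not copositive, but whose proper principal submatrices are. Then $B$ is invertible and $-B^{-1}\mathbf 1>0$. Its proper principal submatrices are positive semidefinite, and those of order at most $s-2$ are positive definite.*

*Proof.* A minimizer $x$ of the form on the simplex has negative value $\lambda$, hence full support. So $Bx=\lambda\mathbf 1$.

Suppose that $y^TBy\le0$ and that $y$ has entries of both signs. Choose its sign so that $x^TBy\le0$. The form is then negative on the ray $x+ty$, $t\ge0$. This ray meets the boundary of the orthant, a contradiction. Hence $y^TBy\le0$ implies $y\ge0$ or $y\le0$. The proper principal submatrices, being copositive, are therefore positive semidefinite.

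If $By=0$, then $y$ has constant sign and $0=x^TBy=\lambda\mathbf 1^Ty$, so $y=0$. Thus $B$ is invertible and $-B^{-1}\mathbf 1=x/|\lambda|>0$.

Finally, let $y^TBy=0$, where $y$ has at most $s-2$ non-zero entries. For each index $c$, semidefiniteness on $\operatorname{supp}(y)\cup\{c\}$ gives $(By)_c=0$. Hence $y=0$. □

If $S$ is an escape set, then $x=-A_S^{-1}\mathbf 1>0$ satisfies $x^TA_Sx=-\mathbf 1^Tx<0$. The point is then not a local maximum.

Conversely, let $p$ be stationary and not a local maximum. Take an inclusion-minimal set $S$ of critical moves on which $A$ is not copositive. It is an escape set by Lemma D.1. By minimality, $H(S)$ is connected. It contains a coupled pair, since Gram matrices are copositive.

Under (H2), Lemma D.1 and Theorem 5.2 give $|S|-2\le R-2$.

Under (H1), suppose that $|S|>\binom C2$. Since $C\ge3$, we have $|S|-2\ge C-1\ge2$. So $A$ is positive definite on every subset of $S$ with at most $C-1$ elements. In particular $H(S)$ has no parallel edges, and hence has more than $C$ vertices. Grow a coupled pair into a subtree with exactly $C$ vertices. It has $C-1$ edges, which contradicts Lemma C.1.

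If $\theta(G)>3$, every coupled pair has $|A_{ab}|>2$, so its submatrix is not semidefinite. By Lemma D.1, $S$ is then a single coupled pair. Such a pair fails to be copositive exactly when $r_a^Tr_b>0$, that is, when the moves have the same origin or the same destination. □

## E Proof of Theorem 6.2

**Termination.** A settled point is the unique maximizer of $Q$ on the affine hull of its face, so there are finitely many settled points. Each completed round strictly increases $Q$. The algorithm thus stops, at a local maximum by Theorem 5.3. Without a size bound on escape sets, Proposition 4.2 and Lemma D.1 give the same conclusion for every graph.

**Sparsity.** Under (H1), Theorem 5.2 shows that a component of $H(S(p))$ with $N$ vertices has at most $\frac{C-1}2(N-1)$ edges. Summing over components gives the bound, and $C=3$ for $\theta_0=3$. Under (H2), $|S(p)|\le R$.

Only the escape step can fill an empty cluster. When it does, the replacement rule ensures that all non-empty clusters are vertices of $H(S)$. There are at most $2R$ such vertices. Hence $\kappa(p)\le\max(\kappa(p^0),2R)$ throughout.

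**Denominators.** Let the weights be integers. Then $n\le w$, $\theta_{ij}\le w$ and $|A_{ab}|\le2w$. We claim that the entries of each column of a settled iterate $p$ have a common denominator at most
$$M=w^{O(1)}\Lambda^2 .$$

Let $p^\circ$ be the partition that assigns each node $i$ to $k_i$, and let $\gamma^\circ$ be its slopes. Then $p=p^\circ+\sum_{a\in S(p)}x_aD_a$, with $x_a=(w_i/w)p_{il}$ for $a=(i,k_i,l)$. The slopes of these moves vanish at $p$. So each component $\Gamma$ of $H(S(p))$ satisfies
$$A_\Gamma x_\Gamma=\gamma^\circ_\Gamma .$$
Let $L_\Gamma$ be the least common multiple of the degrees of the nodes that move in $\Gamma$. Then $wL_\Gamma\gamma^\circ_\Gamma$ and $L_\Gamma^2A_\Gamma$ have integer entries. By Theorem 5.2, there are two cases.

- *$\Gamma$ has at most $R$ moves.* Then $L_\Gamma\le w^R$. Cramer's rule gives the $x_a$, and hence the $p_{il}$, a common denominator $w^{O(1)}$.
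- *$\Gamma$ is a tree on $N$ vertices without coupled pairs, and (H1) holds.* Then $A_\Gamma=F^TF$, where $F$ is the signed incidence matrix of the tree. The $N$ maximal minors of $F$ are $\pm1$, so $\det A_\Gamma=N$ by the Cauchy–Binet formula. Hence $NwL_\Gamma x_a$ and $NL_\Gamma^2p_{il}$ are integers. Moreover $L_\Gamma\le\min(L,w^{N-1})\le w^{2R}\Lambda$, by the bound on $\kappa(p)$.

All moves of a node lie in one component, and $p_{ik_i}=1-\sum_{l\ne k_i}p_{il}$. The fractional entries of a column therefore all come from a single component. This proves the claim.

It follows that positive coefficients of $p$ are at least $1/M$. A slope involves only two columns, so non-zero slopes have absolute value at least $\delta=(wM)^{-2}$.

**Number of rounds.** Suppose that $p$ is not stationary. The epoch leaves $p$ unchanged until it reaches the first node having an available move $a$ of positive slope. The point $p+(\delta/2)D_a$ is feasible and gains at least $\delta^2/2$ by (1). The update (3) gains at least as much.

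In an escape step, $\tau\ge1/(wM)$. Since $|S|\le R$, Cramer's rule gives $\mathbf 1^Tx\le w^{O(1)}$. The gain is at least $M^{-2}w^{-O(1)}$.

As $|Q|\le1$, there are at most $w^{O(1)}M^4$ rounds.

**Cost of a round.** There are at most $n^3$ moves, so the search for an escape set examines $O(n^{3R})$ sets. It remains to bound the size of intermediate numbers. Write the current point as $P/u$, with $P$ and $u$ integer.

- Once the support of its result is known, the update (3) is an affine map whose coefficients have polynomial length.
- A step along an integer direction $d$ that cancels entry $e$ maps $(P,u)$ to $(P_ed-d_eP,\,-d_eu)$.
- A step towards $p^*=P^*/u^*$ that cancels entry $e$ maps $(P,u)$ to $(P_eP^*-P^*_eP,\ P_eu^*-P^*_eu)$.

The direction $\pm d$ and the point $p^*$ depend only on the graph and the current support, and have polynomial length. Each of these steps thus adds polynomially many bits, independently of the length of $(P,u)$. A round has at most $n+nK$ such steps and at most one step (4), and it starts from a settled point of polynomial length. The initialization is handled in the same way, starting from $p^0$. □

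## F Proof of Theorem 7.1

**Lemma F.1.** *Let $\mathcal D$ be a loopless directed multigraph on $\{1,\dots,\nu\}$, $\nu\ge3$, with $N\ge1$ arcs. Let $\Theta$ be a symmetric matrix on the arcs, with zero diagonal and entries in $[0,4]\cap\frac1u\mathbb Z$. Put $r_a=e_l-e_k$ for an arc $a$ from $k$ to $l$, and $B_{ab}=(1-\Theta_{ab})r_a^Tr_b$. Let $\xi=1/(c_0\nu^3)$, where $c_0$ is a large absolute integer.*

*In time polynomial in $\nu,N,u$, one can build a graph with unary integer weights and at most two distinct degrees, and a partition $p^0$, such that for every $K$ with $\nu\le K\le n$:*

1. *one edge has contrast $\Theta_{ab}$ for each pair $\{a,b\}$ with $\Theta_{ab}>0$, and all other edges have contrast at least $2\nu/5$;*
2. *if $B$ is not copositive, then $p^0$ is not a local maximum;*
3. *if $B$ is strictly copositive, then every local maximum $q$ with $Q(q)\ge Q(p^0)-\xi$ equals $p^0$ up to a permutation of columns.*

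*Proof.* The constants in $O(\cdot)$ below are absolute and independent of $c_0$.

*Construction.* We use rational weights with $w=1$. They will have a polynomially bounded common denominator, and rescaling changes neither $Q$ nor the contrasts.

Let $\eta=\xi/N$ and $\mu=(1-\xi)/(2\nu)$. Create two *anchors* for each vertex of $\mathcal D$ and one node for each arc. Join arc nodes $a,b$ with weight $\Theta_{ab}\eta^2$. For $j\le\nu$, put
$$h_{aj}=\eta\sum_{b\text{ with tail }j}(\Theta_{ab}-1)=O(\xi).$$
For an arc $a$ from $k$ to $l$, define $\sigma_a$ and $\sigma_a'$ by
$$\sigma_a+\sigma'_a=1-\eta\sum_b\Theta_{ab},\qquad \sigma_a+h_{ak}=\sigma'_a+h_{al}.$$
Both are $\frac12+O(\xi)$. Join $a$ to each anchor of $k$ with weight $\eta\sigma_a/2$, and to each anchor of $l$ with weight $\eta\sigma'_a/2$. Each arc node now has degree $\eta$.

Finally, join the two anchors of each vertex with the weight, in $[\mu-\xi,\mu]$, that gives both degree $\mu$. The contrasts at anchors are of the form $\sigma/(2\mu)$, or lie in $[(\mu-\xi)/\mu^2,1/\mu]$. For large $c_0$ they lie in $[2\nu/5,3\nu]$. This proves statement 1, and shows that all entries of $A$ are at most $6\nu$ in absolute value.

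*Critical moves.* Let cluster $k$ of $p^0$ consist of the anchors of $k$ and the arcs with tail $k$. For $j\le\nu$, an anchor of $k$ has score $1_{j=k}-1/\nu+O(\nu\xi)$ on cluster $j$. An arc $a$ from $k$ to $l$ has score
$$\sigma_a1_{j=k}+\sigma'_a1_{j=l}-2\mu+h_{aj}.$$
Empty clusters have score zero. So the moves $(a,k,l)$ are critical. Since $\frac12-\frac1\nu\ge\frac16$, all other available moves have slope at most $-1/8$. On the critical moves $A$ equals $B$, and statement 2 follows from Proposition 4.2.

*Localization.* Let $q$ satisfy $Q(q)\ge Q(p^0)-\xi$, and let $v_k$ be the average of its two rows at the anchors of $k$. The inner product of these two rows is at most $\|v_k\|^2$. Since the arc nodes have total degree $\xi$,
$$Q(q)\le\frac1\nu\sum_k\|v_k\|^2-\Big\|\frac1\nu\sum_kv_k\Big\|^2+O(\xi)\le1-\frac1\nu-\frac\Phi{\nu^2}+O(\xi),$$
where $\Phi=\sum_k(1-\|v_k\|^2)+\sum_{k\ne l}v_k^Tv_l$.

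As $Q(p^0)=1-1/\nu+O(\xi)$, we get $\Phi=O(\nu^2\xi)$. Each $v_k$ has an entry at least $\|v_k\|^2\ge1-\Phi$. These entries lie in distinct columns, because $v_k^Tv_l\le\Phi$. After permuting columns, we can thus write $q=p^0+\sum x_aD_a$ over the moves available at $p^0$, with $x\ge0$ and
$$\|x\|_1\le\Phi+\xi=O\big(1/(c_0\nu)\big).$$

*Uniqueness.* Split $x=y+z$ into critical and other moves. By (1), the derivative of $t\mapsto Q(p^0+t(q-p^0))$ at $t=1$ is
$$2\gamma^Tz-2x^TAx\le-\Big(\frac14-24\nu\|x\|_1\Big)\|z\|_1-2y^TBy .$$
If $B$ is strictly copositive and $c_0$ is large, this is negative unless $x=0$. A negative derivative means that moving from $q$ towards $p^0$ increases $Q$. This proves statement 3. □

In the strictly copositive case, statement 3 applied to a global maximum shows that $p^0$ is one. So testing $p^0$, or finding a local maximum of value at least $Q(p^0)-\xi$, distinguishes strictly copositive $B$ from non-copositive $B$. It remains to show that this distinction is hard.

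**Case 2.** Take a graph with adjacency matrix $F$ and clique number $\omega$, and an integer $h_0\ge3$. If $K$ is fixed, we may assume that the graph has at least $K$ vertices. Let $h=h_0-\frac12$ and $\nu=3$. Use one arc from $1$ to $2$ per vertex, and put $\Theta=\frac h{h-1}F$. All contrasts exceed $1$.

The Motzkin–Straus theorem [14] states that the maximum of $x^TFx$ on the simplex is $1-1/\omega$. The minimum of $x^TBx$ on the simplex is therefore
$$2\Big(1-\frac h{h-1}\Big(1-\frac1\omega\Big)\Big).$$
This is positive if $\omega<h_0$ and negative otherwise. Since $\xi$ is an absolute constant here, we can take $\epsilon_0=\xi$.

**Case 1.** Take a formula in conjunctive normal form. Create a root $o$, one vertex per variable and one per clause. Let $s$ be the number of these vertices, and assume $s\ge8$. Add two more vertices $k,k'$, so that $\nu=s+2\ge10$. The arcs are:

- an arc $a$ from $k$ to $o$, and an arc $b$ from $k$ to $k'$;
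- two arcs from $o$ to each variable, labeled true and false;
- one arc from a variable to a clause for each occurrence of a literal.

An occurrence arc is *in conflict* with the labeled arc that falsifies its literal. Put $\Theta=4$ on conflicting pairs, $\Theta_{ab}=\theta^*$, and $\Theta=0$ elsewhere. Here $\theta^*\in\frac1{4s^2}\mathbb Z$ is chosen with
$$1+\sqrt{2+2/s}<\theta^*<1+\sqrt{2+2/(s-1)} .$$
This interval has length at least $1/(2s^2)$, so $\theta^*$ exists. In the resulting graph, one edge has contrast $\theta^*>1+\sqrt2$ and all others have contrast at least $4$.

Conflicting arcs $c,c'$ have $B_{cc'}=3$, so the form is strictly concave along $e_c-e_{c'}$. The support of a minimizer on the simplex is therefore conflict-free. For $x\ge0$ with conflict-free support, write $\alpha=x_a$ and $\beta=x_b$. Then
$$x^TBx=\Big\|\sum_cx_cr_c\Big\|^2-2\theta^*\alpha\beta .$$

Suppose that the formula is satisfiable. A satisfying assignment gives a conflict-free tree, directed away from $o$, that spans the $s$ vertices. Spread a unit flow from $a$ evenly over them, and take $\beta=(\theta^*-1)/2$. Then
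$$x^TBx=(1+\beta)^2+\beta^2+\frac1s-2\theta^*\beta=1+\frac1s-\frac{(\theta^*-1)^2}2<0 ,$$
so $B$ is not copositive.

Suppose that the formula is unsatisfiable, and let $x\ge0$ be non-zero with conflict-free support. Let $U$ be the set of vertices reachable from $o$ along this support. If $|U|=s$, choosing one supported label per variable would satisfy every clause. So $|U|\le s-1$.

No supported arc leaves $U$, so the coordinates of $\sum x_cr_c$ in $U$ sum to at least $\alpha$. By the Cauchy–Schwarz inequality,
$$x^TBx\ge(\alpha+\beta)^2+\beta^2+\frac{\alpha^2}{s-1}-2\theta^*\alpha\beta .$$
The right-hand side is positive definite in $(\alpha,\beta)$, because $(\theta^*-1)^2<2+2/(s-1)$. If $\alpha=\beta=0$, then $x^TBx=\|\sum x_cr_c\|^2>0$, since $\mathcal D$ has no directed cycle. Hence $B$ is strictly copositive. □
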